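# Subquadratic Algorithms and Conditional Lower Bounds for the Bifoliate Tree Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *bifoliate tree kernel* of Kuboyama, Hirata and Aoki-Kinoshita compares two rooted labeled unordered trees through their subtrees with $q$ nodes and at most two leaves. Their algorithm takes $O(qd\min(q,d)ln)$ time for $n$ nodes, depth $d$ and $l$ leaves. In this paper, we compute the same kernel exactly in subquadratic time. First, we give a combinatorial algorithm that runs in $O(\min(q,d)\min(l,\sqrt n)\,n)$ time for labels in $\{1,\dots,n\}$. Next, we give an $\tilde O(n^{9/5})$-time algorithm for arbitrary $q$, $d$ and $l$. Then, assuming the combinatorial $k$-clique hypothesis, we show that the exponent of the first algorithm is optimal among combinatorial algorithms when $q,d\le n^\alpha$, for every $0<\alpha\le 1/6$. Finally, for fixed $q\ge3$ and unbounded alphabets, we show that the kernel has the same time exponent as counting 4-cycles in sparse graphs.

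## 1 Introduction

Glycans, markup documents and many other hierarchical objects are naturally represented as *rooted labeled trees*. To classify such objects with a support vector machine, one needs a *kernel function*, which typically counts the substructures shared by two trees. Training and prediction evaluate this function many times, so its cost limits the substructures that can be used.

For *unordered* trees, counting all shared subtrees is #P-complete [11]. Vishwanathan and Smola [18] obtained a linear-time kernel by using only complete subtrees. Kimura *et al.* [13] used downward paths, and linear-time algorithms for their *subpath kernel* were given by Kimura and Kashima [12] and by Shin and Ishikawa [15].

A downward path, however, cannot describe branching. Kuboyama, Hirata and Aoki-Kinoshita [14] used *bifoliate $q$-grams*, the trees with $q$ nodes and at most two leaves, and applied the resulting kernel to glycans. Their main theorem states that the *profile* of a tree, that is, the vector of frequencies of these grams, can be computed in $O(qd\min(q,d)ln)$ time. Here $n$, $d$ and $l$ are the size, the depth and the number of leaves. The kernel is the inner product of two profiles.

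A profile can have $\Omega(n^2)$ nonzero entries even for $q=3$, so any method that lists it takes quadratic time in the worst case. We know of no earlier subquadratic algorithm for this kernel. In this paper, we evaluate the inner product while leaving most of both profiles implicit.

Let $h=\min(q,d)$, and let $\tilde O$ hide polylogarithmic factors. We make four contributions.

1. We compute the kernel in $O(hn\min(l,\sqrt n))$ time. This improves the bound of [14] by a factor of $qd\max(1,l/\sqrt n)$.
2. We compute it in $\tilde O(n^{9/5})$ time for all $q$, $d$ and $l$. In this generality, the bound of [14] is $O(n^5)$.
3. Under the combinatorial $k$-clique hypothesis, we show that combinatorial algorithms need $n^{3/2+\alpha-o(1)}$ time on instances with $q,d\le n^\alpha$, for each $0<\alpha\le1/6$. This holds with five labels and matches (1).
4. For fixed $q\ge 3$ and unbounded alphabets, we give reductions in both directions between the kernel and counting 4-cycles. They yield an $\tilde O(n^{1.48})$-time algorithm.

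Result (1) follows the principle of Alon, Yuster and Zwick [2] of enumerating around small objects and treating the few large ones separately. Result (4) parallels the equivalence that Dudek and Gawrychowski [8] proved for the quartet distance, and it uses one of their reductions. We credit other borrowed techniques where they appear.

Section 2 rewrites the kernel in terms of pairs of nodes. Section 3 gives the algorithms whose cost depends on $h$, and Section 4 removes this dependence. Section 5 proves the lower bounds, and Section 6 states what remains open.

## 2 Bifoliate Tree Kernel and Forks

Let $T_1$ and $T_2$ be rooted labeled unordered trees with $n$ nodes and $l$ leaves in total. Let $d\ge1$ be the larger of their depths, let $q\le n$, and put $h=\min(q,d)$. We assume that labels lie in $\{1,\dots,n\}$, which one initial sort ensures. We use a RAM with $O(\log n)$-bit words.

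We write $dep(v)$ for the depth of a node $v$, and $T(v)$ for the set consisting of $v$ and its descendants. Two nodes are *incomparable* if neither lies in the subtree of the other. Let $up(v)$ be the word of labels from the root down to $v$, and let $lcs(v,v')$ be the length of the longest common suffix of $up(v)$ and $up(v')$.

A *leg* is a pair $(b,u)$ in which $b$ is a proper ancestor of $u$. Its *length* is $dep(u)-dep(b)$. Its *word* $w(b,u)$ consists of the labels on the path from $b$ to $u$, excluding $b$.

**Definition 1 (Kuboyama *et al.* [14]).** An *occurrence* in a tree is a connected set of $q$ nodes that has at most two leaves when rooted at its highest node. The *profile* of the tree records the number of occurrences in each isomorphism class of rooted labeled unordered trees. The *bifoliate tree kernel* $\mathbf K_q(T_1,T_2)$ is the inner product of the two profiles, that is, the number of isomorphic pairs of occurrences.

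**Definition 2.** Let $u,v$ be incomparable nodes. Call their lowest common ancestor $b$ their *branch*, and let $i$ and $j$ be the lengths of $(b,u)$ and $(b,v)$. The ordered pair $(u,v)$ is a *fork* if $i+j<q$. If $up(b)$ has a suffix $\sigma$ of length $q-i-j$, then $\sigma$ is the *stem* of the fork and $(\sigma,w(b,u),w(b,v))$ is its *type*. Two forks *match* if both have types and the types are equal.

We use $b,i,j$ in this sense for a fork $(u,v)$, and primed letters for a second fork. Two forks match if and only if

$$w(b,u)=w(b',u'),\qquad w(b,v)=w(b',v'),\qquad lcs(b,b')\ge q-i-j. \tag{1}$$

Joining the stem to the first leg gives the equivalent condition

$$i=i',\qquad w(b,v)=w(b',v'),\qquad lcs(u,u')\ge q-j. \tag{2}$$

For sets $E,E'$ of forks, let $\langle E,E'\rangle$ be the number of matching pairs in $E\times E'$, and let $\bar E=\{(v,u)\mid (u,v)\in E\}$.

We order the children of every node by nonincreasing subtree size. Let $F_t$ be the set of forks $(u,v)$ of $T_t$ in which $u$ precedes $v$ in preorder. Let $N_{\rm path}$ count the pairs of equally labeled downward paths with $q$ nodes, one in each tree. Let $N_{\rm sym}$ count the matching pairs in $F_1\times F_2$ with $w(b,u)=w(b,v)$.

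**Proposition 1.** $\mathbf K_q(T_1,T_2)=N_{\rm path}+\langle F_1,F_2\rangle+\langle F_1,\bar F_2\rangle-N_{\rm sym}$.

*Proof.* Occurrences with one leaf contribute $N_{\rm path}$. Occurrences with two leaves correspond bijectively to the forks of $F_t$ that have types. Two of them are isomorphic exactly when their stems agree and their leg words agree in the same or the opposite order. Both orders work exactly for the pairs counted by $N_{\rm sym}$. □

*Example 1.* Let $q=3$. Let $T_1$ and $T_2$ be stars with equal root labels and with leaves labeled $\mathtt{b},\mathtt{b},\mathtt{c}$ and $\mathtt{c},\mathtt{b},\mathtt{b}$, respectively. Proposition 1 gives $\mathbf K_3=0+1+5-1=5$.

As in the algorithm of [14], each node set is counted once. If embeddings are counted instead, the kernel increases by $3N_{\rm sym}$, which our algorithms also compute.

## 3 Computing the Kernel for Small $q$ or Small Depth

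We begin with the preprocessing. Call a leg *short* if its length is at most $h$. There are at most $hn$ short legs. Both legs of a fork are short, and a stem has length at most $h+1$.

We give every downward path with at most $h+1$ nodes an integer *name* of size $O(hn)$, so that two names are equal exactly when the label words are equal. The names for each length come from those for the previous length by one radix sort. For every non-root node $c$, we also list the short legs that start at its parent and pass through $c$. All of this takes $O(hn)$ time.

The same time suffices for $N_{\rm path}$ and $N_{\rm sym}$. Paths with $q$ nodes exist only if $q\le h+1$, and then they have names. For $N_{\rm sym}$, let $f_c(w)$ count the listed legs through $c$ with word $w$. The number of unordered pairs of legs from $b$ that both spell $w$ and use different children is

$$\tfrac12\Big(\big(\textstyle\sum_c f_c(w)\big)^2-\sum_c f_c(w)^2\Big),$$

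where $c$ ranges over the children of $b$. At most $hn$ of these numbers are nonzero. We keep those that describe forks with types, and collect them by type with radix sort.

**Proposition 2.** *The nonzero entries of a profile, each given by one occurrence and its frequency, can be listed in $O(n\min(hl,n))$ time. There can be $\Omega(n^2)$ of them for $q=3$.*

*Proof.* List all pairs of short legs $(b,u),(b,v)$ through different children of $b$. The node $u$ and any leaf in $T(v)$ determine $b$ and leave at most $h$ choices for $v$. Hence there are at most $n\min(hl,n)$ pairs. Radix sort those with types by the name of the stem and the unordered pair of leg names, and sort the paths with $q$ nodes by name. For the second claim, take a star with distinct labels. □

To avoid listing all forks, fix an integer $B\ge1$ and divide the children of each node $b$ into consecutive *groups*. We identify a group with the union of the subtrees of its children, and call the size of this union its *weight*. A child $c$ with $|T(c)|\ge B$ forms a group by itself. The remaining children are packed from left to right, and a group is closed as soon as its weight reaches $B$. Thus a group with several children has weight less than $2B$, and only the last group of $b$ can have weight less than $B$.

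A group $\Gamma$ of $b$ is *large* if it has weight at least $B$ and is not the first group of $b$. Let $R(\Gamma)$ be the set of forks $(u,v)$ with $v\in\Gamma$ and $u$ in an earlier group of $b$. Let $R_t$ be the disjoint union of the sets $R(\Gamma)$ over the large groups of $T_t$, and let $S_t=F_t\setminus R_t$.

*Example 2.* For $B=4$, children with subtree sizes $9,5,3,2,2,1$ are grouped as $(9),(5),(3,2),(2,1)$. The second and third groups are large.

**Lemma 1.** *There are at most $\min(l,n/B)$ large groups, and $S_t$ can be listed in $O(hnB)$ time.*

*Proof.* Any two groups are nested or disjoint. Call an inclusion-minimal group of weight at least $B$ an *atom*. Atoms are disjoint, so there are at most $n/B$ of them.

Suppose that $\Gamma\subsetneq\Gamma'$ are large and that $\Gamma$ is a group of $b$. Then $b\in\Gamma'$. The first group of $b$ lies in $\Gamma'$ to the left of $\Gamma$, and it has weight at least $B$. Hence $\Gamma$ and $\Gamma'$ have different leftmost atoms and different leftmost leaves. This also holds for disjoint large groups, and the first claim follows.

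If $(u,v)\in S_t$, then either $u$ and $v$ lie in the same group of $b$, which has several children, or $v$ lies in a last group of weight less than $B$. Thus each short leg $(b,u)$ has fewer than $3B$ candidates for $v$. □

The following subroutine compares one large group with the whole of the other tree.

```
procedure sweep(Γ)      /* Γ: a large group of a node b of T1 */
1  φ[w] ← number of short legs from b with word w that end in groups before Γ;
2  ψ[w] ← number of short legs from b with word w that end in Γ;
3  sum ← 0;
4  foreach node b' of T2 do
5     λ ← min(q, lcs(b,b'));  x[1..h] ← 0;
6     foreach child c' of b', from left to right do
7        y[1..h] ← 0;
8        foreach short leg from b' through c', with word w do y[|w|] += ψ[w];
9        sum += Σ { x[i]·y[j] : q−λ ≤ i+j ≤ q−1 };
10       foreach short leg from b' through c', with word w do x[|w|] += φ[w];
11 return sum;
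```
**Algorithm 1.** Computing $\langle R(\Gamma),F_2\rangle$

Our first algorithm, *Grouped_Kernel*, sets $B=1$ if $l\le\sqrt n$, and $B=\lceil\sqrt n\rceil$ otherwise. It evaluates

$$\langle F_1,F_2\rangle=\langle S_1,S_2\rangle+\langle R_1,F_2\rangle+\langle F_1,R_2\rangle-\langle R_1,R_2\rangle, \tag{3}$$

and the same identity with every second argument reversed. It obtains the first term by listing and sorting types, and the others by sweeps. It then applies Proposition 1.

**Theorem 1.** *The algorithm Grouped_Kernel computes $\mathbf K_q(T_1,T_2)$ deterministically in $O(\min(q,d)\min(l,\sqrt n)\,n)$ time.*

*Proof.* We start with correctness. Identity (3) holds because $F_t$ is the disjoint union of $R_t$ and $S_t$. At line 9, $x[i]$ counts the pairs $(u,u')$ with equal leg words of length $i$, where $u$ lies in a group before $\Gamma$ and $u'$ lies in the subtree of a child before $c'$. Similarly, $y[j]$ counts the pairs $(v,v')\in\Gamma\times T(c')$ with equal leg words of length $j$. By (1), the procedure returns $\langle R(\Gamma),F_2\rangle$.

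To obtain $\langle R(\Gamma),R_2\rangle$, let line 6 range over the groups of $b'$, and execute line 9 only for large groups. To reverse the second argument, exchange $\varphi$ and $\psi$. Exchanging the trees gives the remaining terms.

We turn to the running time. The arrays $\varphi$ and $\psi$ are indexed by names and take $O(hn)$ time to fill. Line 5 takes $O(h)$ time by direct comparison, and line 9 takes $O(h)$ time by prefix sums. Lines 8 and 10 each visit every short leg of $T_2$ once. Hence a sweep takes $O(hn)$ time. By Lemma 1 and radix sort, the total time is $O(hnB+hn\min(l,n/B))$, and our choice of $B$ gives the claim. □

*Remark 1.* Suppose that stems can be named and $lcs$ can be evaluated in $\tilde O(1)$ time. Then, for any bound $h$, the same proof counts the matching pairs with $i,j\le h$ in $\tilde O(hn^{3/2})$ time.

For very small $h$, fast matrix multiplication gives a better bound. In a multigraph, we count each 4-cycle with the product of its edge multiplicities. Dudek and Gawrychowski [8, Sect. 3.3] reduce this count, for $m$ edges and polynomially bounded multiplicities, to counting 4-cycles in $\tilde O(1)$ simple graphs with $\tilde O(m)$ edges.

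**Theorem 2.** *If the 4-cycles of a simple graph with $m$ edges can be counted in $O(m^\gamma)$ time, where $\gamma\ge1$, then $\mathbf K_q(T_1,T_2)$ can be computed in $\tilde O(h^2n^\gamma)$ time.*

*Proof.* By Proposition 1, it suffices to compute

$$\langle F_1\cup\bar F_1,F_2\cup\bar F_2\rangle=2\langle F_1,F_2\rangle+2\langle F_1,\bar F_2\rangle .$$

Fix $i,j\le h$ with $s=q-i-j\ge1$, and consider one tree. For $|w|=i$, let $X[b,(\sigma,w)]$ count the legs from $b$ with word $w$ if $\sigma$ is the length-$s$ suffix of $up(b)$, and let it be zero otherwise. For $|w|=j$, let $Y[b,w]$ count the legs from $b$ with word $w$. Define $X_*$ and $Y_*$ in the same way, but with one row for each edge $(b,c)$, counting only legs that start with that edge. The frequencies of the types with lengths $i,j$ are the entries of $X^\top Y-X_*^\top Y_*$.

The contribution of $i,j$ is therefore a signed sum of four expressions of the form

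$$\sum_{r,r',x,y}X[r,x]\,X'[r',x]\,Y'[r',y]\,Y[r,y].$$

In each matrix, the entries are nonnegative integers with sum at most $n$. Regard them as edge multiplicities between four disjoint layers of vertices, indexed by $r,x,r',y$. The expression counts the 4-cycles that visit every layer. Inclusion–exclusion over the 16 sets of layers reduces it to unrestricted counts, to which we apply the reduction of [8]. □

The algorithm of [17] gives $\gamma=1.48$ (see also [8]), and any smaller exponent carries over.

## 4 Computing the Kernel for Arbitrary $q$

In this section, we put $D=\lceil n^{1/5}\rceil$. We divide the matching pairs according to their leg lengths, and count each class in $\tilde O(n^2/D+nD^4)$ time.

We first collect some standard tools. Naming paths by doubling [10] lets us find ancestors and evaluate $lcs$ in $\tilde O(1)$ time, after $\tilde O(n)$ preprocessing. As in [12], sort all nodes by the reversals of their words $up(\cdot)$, and call the place of a node in this order its *rank*. For the word $w$ of a downward path, the nodes $u$ for which $w$ is a suffix of $up(u)$ occupy an interval $I(w)$ of ranks. Binary search finds this interval, and $(|w|,I(w))$ serves as a name for $w$.

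We also use range trees [3]. For $n$ weighted points in constant dimension, they answer box-sum queries in $\tilde O(1)$ time after $\tilde O(n)$ preprocessing. They represent the points of a box as a disjoint union of $\tilde O(1)$ *canonical sets*, and all canonical sets together have size $\tilde O(n)$. With the coordinates preorder, depth and rank, we obtain the following *word query* in $\tilde O(1)$ time: given $w$, a node $b$ and a preorder interval of proper descendants of $b$, count the nodes $u$ of the interval with $w(b,u)=w$.

A non-root node $r$ is *light* if it is not a first child. Let $L(r)$ be the union of the subtrees of its earlier siblings. Both $L(r)$ and $T(r)$ are preorder intervals, and every fork of $F_t$ lies in $L(r)\times T(r)$ for exactly one light $r$. Every node has at most $\log_2 n$ light ancestors [16], so

$$\sum_{r\text{ light}}|T(r)|\le n\log_2 n. \tag{4}$$

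One word query in $L(r)$ for each light $r$ and each $v\in T(r)$ gives the frequencies of all types with two equal legs. Hence $N_{\rm sym}$, like $N_{\rm path}$, takes $\tilde O(n)$ time.

Finally, recursively halve each maximal path that follows first children, and call all the paths in this recursion *pieces*. A piece $H$ with several nodes has an upper half $H^+$ and a lower half $H^-$. Let $W(H)$ consist of $H$ and the subtrees of the light children of its nodes. This set is connected, and (4) gives $\sum_H|W(H)|=\tilde O(n)$.

We begin with long legs. The next lemma counts partial matches of a tree pattern. It is in the spirit of the convolution-based algorithms of Abrahamson [1] for strings and of Dubiner, Galil and Magen [7] for trees.

**Lemma 2.** *Let $X$ be a nonempty set of non-root nodes of $T_1$, and let $a$ be their deepest common proper ancestor. For a node $c$ of $T_2$ with parent $p$, let $\Phi_X(c)$ count the pairs $(u,u')\in X\times T(c)$ with $w(a,u)=w(p,u')$. The whole table $\Phi_X$ can be computed in $\tilde O(n\sqrt{|X|})$ time, and in $\tilde O(n)$ time if all nodes of $X$ have the same depth.*

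*Proof.* Put $I_u=I(w(a,u))$ and $t_u=|w(a,u)|-1$. A pair $(u,u')$ contributes exactly when the rank of $u'$ lies in $I_u$ and $dep(u')>t_u$. It then contributes to the ancestor of $u'$ at distance $t_u$. If all $t_u$ are equal, one lookup of a name for each $u'$ suffices.

In general, sort the $2|X|$ boundaries of the intervals $I_u$, and cut the line of ranks at every $\lceil\sqrt{|X|}\rceil$-th boundary. This gives $O(\sqrt{|X|})$ segments. For each segment $Z$, only $O(\sqrt{|X|})$ intervals meet $Z$ without containing it. We test these against every node in $Z$, which takes $\tilde O(n\sqrt{|X|})$ time over all segments.

For the other intervals, let $\pi_t$ count the nodes $u$ with $I_u\supseteq Z$ and $t_u=t$. For every $c$, we need the sum of $\pi_{dep(u')-dep(c)}$ over the nodes $u'\in T(c)$ with rank in $Z$. The pairs $(c,u')$ with $u'\in T(c)$ are partitioned by the products $H^+\times W(H^-)$, together with the products $H\times W(H)$ for one-node pieces. Since $W(H)$ is connected, its depths span at most $|W(H)|$ values. Each product is therefore handled by one FFT convolution of length $O(|W(H)|)$, between a reversed depth histogram and a prefix of $\pi$. This takes $\tilde O(n)$ time per segment. □

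For light nodes $r\in T_1$ and $r'\in T_2$ with parents $b$ and $b'$, let $x_t(r,r')$ count the pairs $(u,u')\in L(r)\times L(r')$ for which $w(b,u)=w(b',u')$ has length $t$. Put $x_{\le t}=\sum_{i\le t}x_i$. The following structure is a tree analogue of a Hamming distance oracle [4].

**Lemma 3.** *After $\tilde O(n^2/D)$ preprocessing, any $x_t(r,r')$ can be computed in $\tilde O(D)$ time, and any $x_{\le t}(r,r')$ in $\tilde O(D^2)$ time.*

*Proof.* On the non-root nodes of $T_1$, build a range tree by preorder and depth, and compute $\Phi_X$ for every canonical set with $|X|>D^2$. Since $\sqrt{|X|}\le|X|/D$, this takes $\tilde O(n^2/D)$ time. For each depth, also build a range tree by preorder alone, and compute $\Phi_X$ for every canonical set with $|X|>D$. There are $\tilde O(n/D)$ such sets, and each takes $\tilde O(n)$ time. Store each table $\Phi_X$ in a range tree whose coordinates are the preorder of $c$, its depth and the rank of its parent.

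For a query, decompose the relevant nodes of $L(r)$ into $\tilde O(1)$ canonical sets. We use the first structure for $x_{\le t}$ and the second for $x_t$. A set $X$ without a table is handled by $|X|$ word queries in $L(r')$.

If $X$ has a table, then the node $a$ of Lemma 2 lies in $T(b)$. Put $e=dep(a)-dep(b)$, and split each matching word after its first $e$ letters. This shows that the contribution of $X$ is the sum of $\Phi_X(c)$ over the nodes $c\in L(r')$ of depth $dep(b')+e+1$ whose parent $p$ satisfies $lcs(a,p)\ge e$. The last condition defines an interval of ranks, so this is one box-sum query. □

**Lemma 4.** *In $\tilde O(n^2/D)$ time, we can count* (a) *the matching pairs in $F_1\times F_2$ with $j>D^2$, and* (b) *those in $F_1\times\bar F_2$ with $i,j>D$.*

*Proof.* (a) The two forks lie in $L(r)\times T(r)$ and $L(r')\times T(r')$, where $|T(r)|,|T(r')|>D^2$. Fix such $r,r'$ and put $\lambda=lcs(b,b')$. With $|T(r)|$ word queries, compute for every $j$ the number $y_j$ of pairs in $T(r)\times T(r')$ with equal leg words of length $j$. By (1), the contribution of $r,r'$ is

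$$\sum_{D^2<j\le|T(r)|}y_j\,\big(x_{\le q-1-j}-x_{\le q-1-\lambda-j}\big).$$

The subscripts form two runs of consecutive integers. By Lemma 3, the first value of a run costs $\tilde O(D^2)$ and each further value costs $\tilde O(D)$. Thus the pair $r,r'$ takes $\tilde O(D|T(r)|)$ time. By (4), there are $\tilde O(n/D^2)$ choices of $r'$, and the sum over $r$ and $r'$ is $\tilde O(n^2/D)$.

(b) Now the forks lie in $L(r)\times T(r)$ and $T(r')\times L(r')$, where $|T(r)|,|T(r')|>D$. Word queries from $T(r')$ into $L(r)$ count the equal first legs of each length $i$. Word queries from $T(r)$ into $L(r')$ count the equal second legs of each length $j$. Using prefix sums, add the products of these counts over $i,j>D$ with $q-lcs(b,b')\le i+j<q$. This takes $\tilde O(|T(r)|+|T(r')|)$ time. There are $\tilde O(n/D)$ eligible light nodes, so (4) gives the bound. □

When the second leg has bounded length, we represent sets of forks as products.

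**Definition 3.** A *frame* $(U,V)$ consists of a set $U$ of nodes and a set $V$ of legs such that, for all $u\in U$ and $(b,v)\in V$, the nodes $u,v$ are incomparable with branch $b$. Its forks are the pairs $(u,v)$ of this form with $i+j<q$. The *position* of $u$ is $dep(u)$, and the position of $(b,v)$ is $dep(b)-j$. The *span* of the frame is the size of the smallest integer interval containing all its positions.

A *$\rho$-cover* of a set $E$ of forks is a family of frames whose forks partition $E$, such that the sizes $|U|$ and the spans sum to $\tilde O(n)$ and the sizes $|V|$ sum to $\tilde O(\rho n)$.

Note that the position of $u$ minus the position of $(b,v)$ is $i+j$.

**Lemma 5.** *For any $J$, the forks of $F_t$ with $j\le J$ have a $1$-cover. The forks of $\bar F_t$ with $j\le D<i$ have a $D$-cover. Both covers can be constructed in $\tilde O(Dn)$ time.*

*Proof.* For $F_t$, we use two kinds of frames, and keep only legs of length at most $J$.

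* For a piece $H$ with several nodes, let $U=W(H^-)$, and let $V$ consist of the legs that start on $H^+$ by entering a light child. These frames partition the forks whose first leg enters the first child of the branch. The span is at most $2|W(H)|$.
* For every node $b$, recursively halve its list of light children. At each split, let $U$ be the union of the subtrees in the earlier half, and let $V$ consist of the legs from $b$ into the later half. These frames partition the remaining forks. The span is at most one more than the total size of the subtrees in the two halves.

By (4), all sizes and spans sum to $\tilde O(n)$.

For $\bar F_t$, use the second kind with the two halves exchanged. For every $b$, add a frame with $U=W(\{b\})\setminus\{b\}$, in which $V$ consists of the legs through the first child of $b$. Each of these frames has a single branch $b$. We can therefore impose $i>D$ by restricting $U$, and $j\le D$ by restricting $V$. Discard the frames in which $U$ is empty. A surviving added frame has $|W(\{b\})|>D$, so its span is at most $2|W(\{b\})|$. Finally, there are at most $Dn$ legs of length at most $D$, and each lies in at most one added frame. □

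We compare frames with the help of two subroutines. The first is Abrahamson's distinction between frequent and rare symbols [1].

**Lemma 6.** *Let $(P_\kappa)$ and $(P'_\kappa)$ be families of polynomials of degree $O(N)$ with $O(\log n)$-bit integer coefficients. Suppose that they have $p$ and $p'$ nonzero terms in total, stored as lists in search trees keyed by $\kappa$. Then $\sum_\kappa P_\kappa P'_\kappa$ can be computed in $\tilde O(N+\sqrt{Npp'})$ time.*

*Proof.* The common keys are found with at most $\min(p,p')\le\sqrt{pp'}$ lookups. For a key with $p_\kappa$ and $p'_\kappa$ terms, use the cheaper of direct multiplication and FFT. Up to logarithmic factors, this costs $\min(p_\kappa p'_\kappa,N)\le\sqrt{Np_\kappa p'_\kappa}$. Now apply the Cauchy–Schwarz inequality. □

**Lemma 7.** *In $\tilde O(n)$ time, we can partition $T_1\times T_2$ into products $X_\kappa\times X'_\kappa$ such that every node appears in $O(\log^2n)$ products and, on each product, $lcs(u,u')$ is a known function of $u$ alone or of $u'$ alone.*

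*Proof.* Recursively halve the list of nodes in rank order. At one split, let $z$ be the last node of the left half. For $u,u'$ in opposite halves, we have $lcs(u,u')=\min(lcs(u,z),lcs(u',z))$.

Sort the nodes of both halves by $lcs(\cdot,z)$, and recursively halve this second list. For a pair separated at one of its splits, the minimum is attained by the node in the lower part. Each such split gives four products, according to which of $u,u'$ is in the left half and which is in the lower part. Both recursions have depth $O(\log n)$. □

**Lemma 8.** *Let $(J,\rho)$ be $(D^2,1)$ or $(D,D)$. Let $E$ and $E'$ be sets of forks with $j\le J$, one in each tree. Given a $1$-cover of $E$ and a $\rho$-cover of $E'$, we can compute $\langle E,E'\rangle$ in $\tilde O(n^2/D+nD^4)$ time.*

*Proof.* *Step 1: forming blocks.* We remove the constraint $i+j<q$ by a Whitney decomposition [19]. For $(x,y)\in\mathbb Z^2$, put $\mu(x,y)=\min(x-y,\,q-x+y)$. Call a dyadic square of side $g$ *admissible* if $\mu\ge g$ at all its points. The maximal admissible squares partition the band $0<x-y<q$.

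The parent of a maximal square of side $g$ contains a point with $\mu<2g$, and $\mu$ varies by less than $4g$ on the parent. Hence

$$g\le\mu<6g \tag{5}$$

on the square. Consequently, each row and each column meets at most ten maximal squares of side $g$. We find them by testing $O(1)$ candidates and their parents at the corners.

For a frame and a maximal square $Q\times Q^*$ of side $g$, take the nodes with positions in $Q$ and the legs with positions in $Q^*$. If both sets are nonempty, they form a *block* $(U,V,g)$. Every pair in a block is a fork, and the blocks partition the forks of the frame.

Each node or leg of a frame enters $O(\log n)$ blocks. In a frame of span $z$, every block has $g\le z$ by (5), and there are $O(z/g)$ blocks of side $g$. Their sides therefore sum to $O(z\log n)$ over all $g$.

Give a block of $E$ the *weight* $|U|+|V|+g$, and a block of $E'$ the weight $|U'|+|V'|/\rho+g'$. The total weight is $\tilde O(n)$. Call a block *small* if its weight is at most $B=JD^2$.

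*Step 2: two small blocks.* The small blocks contain $\tilde O(B\rho n)=\tilde O(nD^4)$ forks in total. We list these forks, name their types and sort. This counts all matches between small blocks.

*Step 3: the other pairs of blocks.* There are $\tilde O(n^2/B)$ such pairs. Fix one, say $(U,V,g)$ and $(U',V',g')$. Let $m$ be the smaller weight and $M>B$ the larger. Matching forks have the same value of $i+j$, and hence of $\mu$. By (5), we may skip the pair unless $g$ and $g'$ are within a factor of six. Thus $g+g'=O(m)$.

Let $A(\delta,e)$ count the pairs in $U\times U'$ with $dep(u)-dep(u')=\delta$ and $\max(0,q-lcs(u,u'))=e$. Let $C(\delta,j)$ count the pairs of legs in $V\times V'$ that have equal words of length $j$ and satisfy $dep(b)-dep(b')=\delta$. By (2), the number of matches is

$$\sum_\delta\sum_{j=1}^J C(\delta,j)\sum_{e=0}^jA(\delta,e). \tag{6}$$

Only $O(m)$ values of $\delta$ occur in $A$, so (6) takes $O(Jm)$ time once the tables are known.

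To compute $A$, use Lemma 7. On the side of product $\kappa$ that determines $lcs$, put $e_\kappa=\max(0,q-lcs)$. On the other side, put $e_\kappa=0$. Let $d_0$ be the least depth in $U$ and $d_1$ the greatest depth in $U'$. Define

$$P_\kappa=\sum_{u\in U\cap X_\kappa}\xi^{(J+1)(dep(u)-d_0)+e_\kappa(u)},\qquad
P'_\kappa=\sum_{u'\in U'\cap X'_\kappa}\xi^{(J+1)(d_1-dep(u'))+e_\kappa(u')},$$

omitting the terms with $e_\kappa>J$. Each family depends only on its own block, so it is prepared once. The families have degree $O(Jm)$ and have $\tilde O(|U|)$ and $\tilde O(|U'|)$ terms. The coefficients of $\sum_\kappa P_\kappa P'_\kappa$ are the values $A(\delta,e)$ with $e\le J$. Since $|U||U'|\le mM$, Lemma 6 gives them in $\tilde O(Jm+m\sqrt{JM})$ time.

To compute $C$, apply Lemma 6 separately for each $j$. The keys are the names of leg words, and the exponents are $dep(b)$ and $-dep(b')$, shifted to start at zero. These polynomials are also prepared once per block, and they have degree $O(m)$. By the Cauchy–Schwarz inequality, the time over all $j$ is $\tilde O(Jm+\sqrt{m|V||V'|})$, which is $\tilde O(Jm+m\sqrt{\rho M})$.

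Since $\rho\le J$ and $M>JD^2$, the pair costs $\tilde O(m\sqrt{JM})\le\tilde O(mM/D)$. The products $mM$ sum to $\tilde O(n^2)$, which completes the proof. □

Our second algorithm, *Split_Kernel*, combines these procedures as in Table 1.

**Table 1.** The classes of matching pairs

| product | leg lengths | method |
|---|---|---|
| $\langle F_1,F_2\rangle$ | $j>D^2$ | Lemma 4(a) |
| $\langle F_1,F_2\rangle$ | $j\le D^2$ | Lemmas 5 and 8 with $(J,\rho)=(D^2,1)$ |
| $\langle F_1,\bar F_2\rangle$ | $i,j>D$ | Lemma 4(b) |
| $\langle F_1,\bar F_2\rangle$ | $j\le D<i$ | Lemmas 5 and 8 with $(J,\rho)=(D,D)$ |
| $\langle F_1,\bar F_2\rangle$ | $i\le D<j$ | the previous row, applied to $\langle F_2,\bar F_1\rangle$ |
| $\langle F_1,\bar F_2\rangle$ | $i,j\le D$ | Remark 1 with $h=D$ |

**Theorem 3.** *For every $q$, the algorithm Split_Kernel computes $\mathbf K_q(T_1,T_2)$ deterministically in $\tilde O(n^{9/5})$ time.*

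*Proof.* The rows of Table 1 partition the matching pairs of the two products. In the fourth row, it suffices to impose $i>D$ on $\bar F_2$, because matching forks have equal leg lengths. The fifth row is valid because reversing both forks preserves matching and exchanges $i$ with $j$. Correctness now follows from Proposition 1.

The running time is $\tilde O(n^2/D+nD^4+Dn^{3/2})=\tilde O(n^{9/5})$. □

## 5 Hardness Results

The *combinatorial $k$-clique hypothesis* (see, e.g., [9]) states that, for fixed $k\ge3$ and $\varepsilon>0$, no combinatorial algorithm detects a $k$-clique in an $N$-vertex graph in $O(N^{k-\varepsilon})$ time. The term "combinatorial" is informal, and it excludes methods such as fast matrix multiplication. Known combinatorial algorithms save only subpolynomial factors [6]. The reduction below does not depend on how the term is interpreted.

We split a clique into four overlapping parts, as in the embedding of Fan, Koutris and Zhao [9, Example 4]. We then encode two indices as leg lengths. Encoding an index as an offset recalls the folklore reduction from Boolean matrix multiplication to Hamming distances (see [5, Appendix A]).

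**Theorem 4.** *Let $0<\alpha\le1/6$ and $\varepsilon>0$. Suppose that an algorithm computes $\mathbf K_q$ in $O(n^{3/2+\alpha-\varepsilon})$ time on instances with five labels and $q,d\le n^\alpha$. Then, for some $k\ge3$ and $\varepsilon'>0$, a combinatorial reduction with four calls to this algorithm counts the $k$-cliques of an $N$-vertex graph in $O(N^{k-\varepsilon'})$ time.*

*Proof.* Choose positive integers $a,p$ such that $\alpha'=p/(2a+2p)$ lies strictly between $\alpha-\varepsilon/2$ and $\alpha$. Since $\alpha'<1/6$, we have $2p<a$. Put $k=3a+4p$ and $m=N^p$.

Let $x,y$ range over $a$-tuples of vertices, and $z$ over $(a+2p)$-tuples. Let $i,j$ range over $p$-tuples, which we identify with $1,\dots,m$. A tuple is *good* if its entries are distinct and pairwise adjacent. Then $(x,y,i,j,z)$ is good if and only if $(x,y,i,j)$, $(x,z)$, $(i,j,z)$ and $(y,z)$ are all good.

We use the labels $\circ,0,1,\diamond,\star$. Fix injective binary codes of a common length $\ell=O(\log N)$ for the tuples $y$ and for the tuples $z$. The *tag* of $y$ is a downward path spelling $code(y)\diamond$, and the tag of $z$ spells $code(z)\star$. A *comb* consists of a downward path $s_{2m},\dots,s_0$ and, for each $1\le e\le m$, a downward path $t_{e,1},\dots,t_{e,m}$ attached below $s_e$. All comb nodes and both roots are labeled $\circ$.

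* The root of $T_1$ carries one comb for each $x$. In this comb, attach the tag of $y$ below $t_{i,j}$ whenever $(x,y,i,j)$ is good. Attach the tag of $z$ below $s_0$ whenever $(x,z)$ is good.
* The root of $T_2$ carries one comb for each $z$. In this comb, attach the tag of $z$ below $t_{j,i}$ whenever $(i,j,z)$ is good. Attach the tag of $y$ below $s_0$ whenever $(y,z)$ is good.

Add $N^{2a+2p}$ leaves labeled $\circ$ to the root of $T_2$, and put $q=2m+2\ell+3$.

Consider an occurrence that contains both $\diamond$ and $\star$. These labels appear only on leaves, so they mark its two leaves. Each of them has depth at least $m+\ell+2$. They must therefore belong to the same comb, since otherwise the occurrence would have more than $q$ nodes. The branch is $s_i$ in $T_1$ and $s_j$ in $T_2$. In both trees, the stem and the leg words are

$$\circ^{\,2m+1-i-j},\qquad \circ^{\,j}\,code(y)\,\diamond,\qquad \circ^{\,i}\,code(z)\,\star .$$

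The stem is nonempty and fits inside the comb, so every such pair of tags in one comb gives exactly one occurrence. The leg words determine $y,i,j,z$. Hence the isomorphic pairs of these occurrences correspond bijectively to the good tuples $(x,y,i,j,z)$.

For $S\subseteq\{\diamond,\star\}$, obtain $T_1^S$ by deleting the leaves with labels in $S$. By inclusion–exclusion, $\sum_S(-1)^{|S|}\mathbf K_q(T_1^S,T_2)$ equals $k!$ times the number of $k$-cliques.

Since $2p<a$, the trees are built in $\tilde O(N^{2a+2p})$ time, and each call has $N^{2a+2p}\le n\le\tilde O(N^{2a+2p})$. Both $q$ and $d$ are $O(N^p)=O(n^{\alpha'})$, so they are at most $n^\alpha$ for large $N$. Finally, $(2a+2p)(3/2+\alpha')=k$, so the four calls take $\tilde O(N^{k-(a+p)\varepsilon})$ time. As $2a+2p<k$, the theorem follows. □

On these instances, Theorem 1 gives $O(n^{3/2+\alpha})$ time. Under the hypothesis, this exponent is therefore optimal for combinatorial algorithms. For fixed $q$, we have a converse of Theorem 2 that applies to all algorithms.

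**Theorem 5.** *For every fixed $q\ge3$, counting the 4-cycles of a simple graph with $m$ edges reduces in linear time to one evaluation of $\mathbf K_q$ on trees with $O(m)$ nodes and $O(m)$ labels.*

*Proof.* Assume that the graph has no isolated vertex. For each vertex $x$, attach to a root a path of $q-2$ nodes labeled $\circ$. Give the bottom node of this path one leaf labeled $y$ for each neighbor $y$ of $x$. Let $T_1$ and $T_2$ be copies of this tree with two different fresh root labels.

An occurrence that contains a root has no isomorphic partner. Every other occurrence consists of one whole path and two of its leaves. Let $c(y,y')$ be the number of common neighbors of distinct vertices $y$ and $y'$. Then $\mathbf K_q(T_1,T_2)=\sum_{\{y,y'\}}c(y,y')^2$, and the number of 4-cycles is

$$\frac12\sum_{\{y,y'\}}\binom{c(y,y')}2=\frac14\Big(\mathbf K_q(T_1,T_2)-\sum_x\binom{\deg x}2\Big).\qquad\square$$

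## 6 Conclusion

The bifoliate tree kernel can be computed exactly in $O(\min(q,d)\min(l,\sqrt n)\,n)$ time and in $\tilde O(n^{9/5})$ time, although the profiles that define it may have quadratic size. Under the combinatorial $k$-clique hypothesis, the first bound has the best exponent possible for combinatorial algorithms when $q,d\le n^\alpha$ and $0<\alpha\le1/6$. For fixed $q\ge3$ and unbounded alphabets, the exponent equals that of counting 4-cycles.

For unrestricted $q$, a gap remains between the conditional combinatorial lower bound $n^{5/3-o(1)}$ and our $\tilde O(n^{9/5})$ algorithm, which uses FFT but no fast matrix multiplication. Our results are asymptotic, and the speed of the algorithms on small trees such as glycans remains to be measured.
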